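# First-Fit Has a Nearly Log-Squared Approximation Ratio for Fixed Order Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed order scheduling with deadlines, $n$ jobs with a common release time must meet their deadlines on as few identical machines as possible, and every machine processes its jobs in one prescribed order. Berger, Rouhani and Schröder proved that first-fit is a 2-approximation for several special orders and suggested that this holds for every order. We disprove this and determine the worst-case ratio up to a doubly logarithmic factor. On instances whose optimum is $m$, it is $O(\log^2 m)$ and $\Omega(\log^2 m/\log\log m)$. For infinitely many $n$ it is also $\Omega((\log n/\log\log n)^2)$, which exceeds the $O(\log n)$ guarantee of the greedy set cover algorithm. The upper bound holds for all orders, processing times and deadlines. The lower bounds use integers with $O(n)$ bits.

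## 1. Introduction

Machine minimization asks for the smallest number of identical machines on which a set of jobs can be completed within their time windows. The problem generalizes bin packing, and Cieliebak et al. [2] studied its complexity and approximability. For jobs with a common release time, Yu and Zhang [3] gave a 2-approximation. In these works, each machine may choose the sequence of its own jobs.

Many systems do not offer this choice. Under static priorities or first-come-first-served queues, the scheduler decides only where a job runs, and a global order decides when. Bosman et al. [4] studied this restriction for the total weighted completion time. Berger, Rouhani and Schröder [1] introduced it for machine minimization with a common release time, denoted by $P|r_j=r,p_j,d_j,\pi^*|m$.

The main subject of [1] is *first-fit*, which takes the jobs in the given order and puts each on the first machine where it meets its deadline. It is shown there that first-fit is optimal for unit processing times. It is a 2-approximation when the slacks are monotone, when the deadlines are non-increasing, and when the optimum is at most three. For arbitrary orders, [1] obtains an $O(\log n)$-approximation from set cover. Its authors suggest that first-fit still has ratio two in that case, and leave this open. A constant ratio would agree with bin packing, where the asymptotic ratio of first-fit is $17/10$ [5].

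The closest combinatorial results concern first-fit chain partitions of partial orders. The number of chains is linear in the width for interval orders [6], and more generally for orders without two long incomparable chains [7]. It is unbounded for general orders of width two [8]. None of these results settles the scheduling question. In scheduling, feasibility depends on sums of processing times, and long incomparable chains can occur. On the other hand, an adversary cannot choose the presentation order freely, because that order also determines feasibility. From the lower bounds for interval graphs [9, 10] we borrow the device of squeezing copies of a bad instance into short windows.

In this paper, we show that first-fit has no constant approximation ratio for arbitrary orders. The factor two already fails on an instance that fits on five machines. When the optimum is $m$, the worst-case ratio lies between

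$$\Omega\!\left(\frac{\log^2 m}{\log\log m}\right)\qquad\text{and}\qquad O(\log^2 m).$$

The upper bound depends neither on the number of jobs nor on the size of the numbers in the input.

Section 2 fixes the notation. Section 3 presents the counterexample, the lower bounds and the upper bound, in this order. Section 4 lists the questions that remain.

## 2. Preliminaries

An instance $I$ has jobs $J=\{1,\dots,n\}$, numbered according to the fixed order. Job $j$ has an integer processing time $p_j\ge1$, an integer deadline $d_j\ge p_j$, and *slack* $\lambda_j=d_j-p_j$. Each machine processes its jobs in increasing order of index, starting at time zero, without preemption or idle time. A schedule is feasible if, for every job $j$, the jobs before $j$ on its machine have total processing time at most $\lambda_j$. Deleting jobs preserves feasibility.

First-fit (FF) considers the jobs $1,\dots,n$ in turn and assigns job $j$ to the lowest-indexed machine whose current load is at most $\lambda_j$. We write $FF(I)$ for the number of machines it uses and $OPT(I)$ for the minimum possible number.

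Let $\tau$ be the FF schedule and let $\tau^*$ be a fixed optimal schedule. For $0\le t\le n$, let $L_i(t)$ and $L_i^*(t)$ be the total processing time of the jobs $j\le t$ on machine $i$ in $\tau$ and $\tau^*$, respectively. For every job $j$,

$$L_{\tau(j)}(j-1)\le\lambda_j,\qquad L^*_{\tau^*(j)}(j-1)\le\lambda_j, \tag{1}$$

$$L_i(j-1)>\lambda_j\qquad\text{for all } i<\tau(j). \tag{2}$$

We use $\log$ for the binary logarithm and $\ln$ for the natural logarithm.

## 3. Analysis of the Approximation Factor

We first describe a class of instances given by intervals, together with an operation that combines them. A few applications of this operation refute the factor two, and repeated applications give the lower bounds. We then prove the upper bound for all instances.

### 3.1. A Counterexample to the Factor Two

An *interval sequence* is a list $[\alpha_1,\beta_1],\dots,[\alpha_n,\beta_n]$ of real intervals with $\alpha_j<\beta_j$ and with all endpoints distinct. For $i<j$, intervals $i$ and $j$ *conflict* if $\beta_i>\alpha_j$. Thus an interval conflicts with the earlier intervals that it meets, and also with those that lie entirely to its right.

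**Lemma 1.** *For every sequence of $n$ intervals there is an instance with $n$ jobs and $O(n)$-bit integers such that a set of jobs is feasible on one machine exactly when no two of its intervals conflict.*

*Proof.* Replace the endpoints by their ranks $1,\dots,2n$, and set $p_j=2^{\beta_j}$ and $\lambda_j=2^{\alpha_j}$. If $i<j$ conflict, then $p_i>\lambda_j$, so the two jobs cannot share a machine. In a set without conflicts, the processing times of the jobs before $j$ are distinct powers of two smaller than $2^{\alpha_j}$. Their sum is less than $\lambda_j$. ∎

We identify a sequence with this instance, and we allow the empty sequence. A *window* is an open interval that contains no endpoint presented so far. To *present $S$ in a window $W$* is to append a copy of the sequence $S$, scaled and translated to lie inside $W$. A machine is *blocked for $W$* if it holds an interval that ends to the right of $W$.

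**Lemma 2.** *If $S$ is presented in a window $W$, then FF places it on the first $FF(S)$ machines that are not blocked for $W$. It starts using these machines in increasing order of index.*

*Proof.* Every interval of the copy conflicts with some interval on each blocked machine. It conflicts with no previously presented interval on the other machines. Hence FF treats the unblocked machines as if they were empty. ∎

To *stack* two sequences, present the first in some window and then the second in a window to its left. Every interval of the first conflicts with every interval of the second. Both $FF$ and $OPT$ are therefore additive under stacking.

The next operation gains more than stacking does. Its output contains copies of two sequences $A$ and $B$, and FF opens one additional machine for every machine allotted to $A$.

**Lemma 3.** *Let $q,u,v$ be positive integers and $m=u+qv$. Let $A$, $B$ and $A_a,B_a$ for $0\le a<q$ be interval sequences with*

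$$OPT(A)\le qv,\qquad OPT(B)\le u,\qquad OPT(A_a)\le av,\qquad OPT(B_a)\le m-(a+1)v.$$

*Suppose that $c\ge0$ satisfies $FF(A)\ge c$ and $FF(A_a)+FF(B_a)\ge c$ for all $a$. Then there is an interval sequence $S$ with*

$$OPT(S)\le m\qquad\text{and}\qquad FF(S)\ge c+qv+FF(B).$$

*The length of $S$ is at most $qv$ plus the total length of the $2q+2$ given sequences.*

*Proof.* After rounding up, we may assume that $c$ is an integer. Choose windows with disjoint closures that appear from left to right as

$$P_0,\ W_0,\ P_1,\ W_1,\ \dots,\ P_{q-1},\ W_{q-1},\ W,\ Q,\ V_0,\ V_1,\ \dots,\ V_{q-1},\ V.$$

The sequence $S$ begins with rounds $a=0,\dots,q-1$. Round $a$ has three parts:

1. Present $A_a$ in $V_a$.
2. Present $B_a$ in $W_a$.
3. Present $v$ intervals, called *bridges*, that start in $P_a$ and end in $Q$.

After the last round, present $A$ in $V$, and then $B$ in $W$.

Each copy of $A_a$, $B_a$ or $A$ is cut off as soon as each of the machines $1,\dots,c$ is blocked for its window or has received one of its intervals. The copy is omitted if this holds from the start. By Lemma 2, these copies use no machine beyond $c$.

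**The FF schedule.** No machine is blocked for $V_a$ when round $a$ begins. Hence $A_a$ occupies the first $\min\{c,FF(A_a)\}$ machines and blocks them for $W_a$. At most $FF(B_a)$ of the first $c$ machines remain unblocked, and $B_a$ occupies all of those.

Each of the machines $1,\dots,c$ now holds an interval that ends to the right of $P_a$, so it rejects the bridges of round $a$. Any two bridges conflict. Consequently, the $qv$ bridges go to the machines $c+1,\dots,c+qv$.

Next, $A$ occupies the machines $1,\dots,c$. The first $c+qv$ machines are then blocked for $W$, and $B$ opens $FF(B)$ further machines.

**A schedule on $m$ machines.** Divide the machines into groups $G_0,\dots,G_{q-1}$ of size $v$ and a group $U$ of size $u$. In round $a$, schedule

- $A_a$ on $G_0\cup\dots\cup G_{a-1}$,
- $B_a$ on $U\cup G_{a+1}\cup\dots\cup G_{q-1}$,
- one bridge on each machine of $G_a$.

Finally, schedule $A$ on $G_0\cup\dots\cup G_{q-1}$ and $B$ on $U$. By assumption, each copy has a conflict-free assignment to its machines.

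A machine of $U$ receives intervals from $W_0,\dots,W_{q-1},W$, in this order. A machine of $G_a$ receives intervals from $W_0,\dots,W_{a-1}$, then a bridge from $P_a$ to $Q$, and then intervals from $V_{a+1},\dots,V_{q-1},V$. In both cases the intervals proceed from left to right, so the schedule is feasible. ∎

**Example 1.** Let $S_0$ be empty and let $S_1$ be a single interval. For $m\ge2$, obtain $S_m$ from Lemma 3 with $u=v=1$, $q=m-1$, and

$$A_a=S_a,\qquad B_a=S_{m-1-a},\qquad A=S_{m-1},\qquad B=S_1.$$

Then $OPT(S_m)\le m$ and $FF(S_m)\ge c+m$, where the following values of $c$ are admissible.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c$ | – | 1 | 2 | 4 | 6 |
| lower bound on $FF(S_m)$ | 1 | 3 | 5 | 8 | 11 |

In particular, $FF(S_5)\ge11>2\,OPT(S_5)$.

### 3.2. Lower Bounds for an Arbitrary Order of Jobs

In Example 1, the value of $c$ is limited by the middle rounds, where $A_a$ and $B_a$ each have about half of the machines. We do better by taking $u$ large enough that these two halves together force as many FF machines as we require from $A$.

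**Theorem 1.** *For every $m\ge16$ there is an instance $I$ with $OPT(I)=m$ and*

$$FF(I)\ \ge\ \frac{m\,(\ln m)^2}{100\,\ln\ln m}.$$

*Proof.* Put $\kappa=1/(100\ln\ln m)$, so that $\kappa\le1/100$. Define $F(x)=\kappa x(\ln x)^2$ for $x\ge1$ and $F(x)=0$ for $0\le x\le1$. This function is convex. We show by induction on $k=0,\dots,m$ that there is an interval sequence $I_k$ with $OPT(I_k)\le k$ and $FF(I_k)\ge F(k)$.

**Base Case:** If $k\le e^{10}$, then $F(k)\le k$, and a stack of $k$ single intervals suffices.

**Induction Step:** Let $y=\ln k>10$ and $u=\lceil 2k/y\rceil$. Then $2k/y\le u\le3k/y\le0.3k$. We apply Lemma 3 with $v=1$, $q=k-u$, $c=F(k-u)$, and

$$A_a=I_a,\qquad B_a=I_{k-1-a},\qquad A=I_{k-u},\qquad B=I_u.$$

Its hypothesis holds because, by convexity,

$$
\begin{aligned}
F(a)+F(k-1-a)&\ \ge\ 2F\!\left(\tfrac{k-1}{2}\right)\ \ge\ \kappa(k-1)(y-0.7)^2\\
&\ \ge\ \kappa\,(ky^2-1.4ky-y^2)\ \ge\ \kappa\,(ky^2-2ky)\\
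&\ \ge\ \kappa(k-u)y^2\ \ge\ F(k-u).
\end{aligned}
$$

The resulting sequence $I_k$ has $FF(I_k)\ge F(k-u)+(k-u)+F(u)$.

To compare this with $F(k)$, note that $y^2-(\ln x)^2\le2y\ln(k/x)$ for $1\le x\le k$. Therefore

$$
\begin{aligned}
F(k)-F(k-u)-F(u)&\ \le\ 2\kappa y\left((k-u)\ln\frac{k}{k-u}+u\ln\frac ku\right)\\
&\ \le\ 2\kappa yu\,(1+\ln y)\ \le\ 12\,\kappa k\ln y\ \le\ 0.12k\ \le\ k-u.
\end{aligned}
$$

Hence $FF(I_k)\ge F(k)$, which completes the induction. Finally, stack $I_m$ with single intervals until the optimum equals $m$. ∎

A second choice of parameters keeps the number of jobs small.

**Theorem 2.** *For infinitely many $n$ there is an instance $I$ with $n$ jobs and*

$$\frac{FF(I)}{OPT(I)}=\Omega\!\left(\Big(\frac{\log n}{\log\log n}\Big)^{2}\right).$$

*Proof.* Let $S$ be a sequence of $n_0$ intervals with $OPT(S)\le v$ and $FF(S)\ge\rho v$, where $v$ is a positive integer and $\rho\ge1$. Note that $v\le n_0$. Write $aS$ for a stack of $a$ copies of $S$, and put $r=\lfloor\sqrt\rho\rfloor+1$. For $s=1,\dots,r$ we construct a sequence $T_s$ with

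$$OPT(T_s)\le2sv\qquad\text{and}\qquad FF(T_s)\ge\big(2s\rho+s(s-1)\big)v. \tag{3}$$

Take $T_1=2S$. For $s\ge2$, apply Lemma 3 with $u=2v$, $q=2s-2$, and

$$A_a=aS,\quad B_a=(2s-1-a)S,\quad A=T_{s-1},\quad B=2S,\quad c=\big(2(s-1)\rho+(s-1)(s-2)\big)v.$$

Since $(s-1)(s-2)\le\rho$, we have $FF(A_a)+FF(B_a)\ge(2s-1)\rho v\ge c$. The lemma gives $FF(T_s)\ge c+(2s-2)v+2\rho v$, which is (3). Step $s$ adds at most $4s^2n_0$ intervals, so $T_r$ has at most $4r^3n_0$ intervals.

Replacing $S$ by $T_r$ thus replaces $v$ by $2rv$, and it replaces $\rho$ by

$$\rho+\frac{r-1}{2}\ \ge\ \rho+\frac{\sqrt\rho}{4}\ \ge\ \left(\sqrt\rho+\frac19\right)^2.$$

Start from a single interval, with $v=\rho=1$, and repeat this replacement. When the parameter has reached the value $\rho$, at most $9\sqrt\rho$ replacements have been made. Each multiplied the length by at most $32\rho^{3/2}$. The length $n$ therefore satisfies $\log n=O(\sqrt\rho\log\rho)$, which gives the stated bound. Since $\rho$ grows without bound and $n\ge\rho$, infinitely many values of $n$ occur. ∎

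### 3.3. An Upper Bound for an Arbitrary Order of Jobs

We now return to general instances.

**Theorem 3.** *Every instance $I$ with $OPT(I)=m\ge1$ satisfies*

$$FF(I)\le38400\,m\,(\log m+7)^2.$$

The proof walks through the FF machines from the last to the first. Along the way it moves to shorter prefixes of the job list and to larger loads. A potential, bounded by $64m$, measures the room that the optimal schedule has left at the current prefix and load.

Each FF machine either lets us increase this potential or holds a set of jobs that uses up room, which we call a crossing. The difficulty is that crossings can be numerous, as the bridges of Lemma 3 are. We therefore let the walk skip machines whenever it finds many crossings that see a similar amount of room. We show that few machines are skipped in this way, and that a large number of remaining crossings would offer a further skip.

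*Proof.* Put

$$M=FF(I),\qquad \Phi=64m,\qquad K=\lfloor\log\Phi\rfloor+1,\qquad D=16K.$$

A *scale* is a non-negative integer. The scale of job $j$ is $\sigma_j=\lfloor\log\max\{\lambda_j,1\}\rfloor$, so $\lambda_j<2^{\sigma_j+1}$.

**Room.** For $0\le t\le n$ and a scale $b$, define

$$\varphi(t,b)=\sum_{i=1}^m\max\left\{0,\ 64-\frac{L_i^*(t)}{2^{b-2}}\right\}.$$

Each summand is non-increasing in $t$ and non-decreasing in $b$, and $0\le\varphi\le\Phi$.

Let $\delta(j,b)=\varphi(j-1,b)-\varphi(j,b)\ge0$ be the room that job $j$ uses at scale $b$. If $\lambda_j\le2^{b+3}$, then by (1) the summand of machine $\tau^*(j)$ in $\varphi(j-1,b)$ is at least 32. Hence

$$\lambda_j\le2^{b+3}\quad\Longrightarrow\quad\delta(j,b)\ge\min\{1,\ p_j/2^{b-2}\}. \tag{4}$$

**Crossings.** Let $X$ be a non-empty set of jobs on one FF machine, and let $f(X)$ be its first job. Write

$$\sigma(X)=\sigma_{f(X)}\qquad\text{and}\qquad R(X,h)=\varphi(f(X)-1,\,h).$$

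We say that $X$ *covers* the scale $h$ if $\sum_{j\in X}\delta(j,h)\ge1$. We call $X$ an *$h$-crossing* if $\sigma(X)\le h$ and $X$ covers every scale from $\sigma(X)$ to $h$.

**Claim 1.** *Suppose that $r\ge1$ sets lie on distinct FF machines, consist of jobs $j\le t$, and cover the scale $h$. Then $r\le\max_X R(X,h)-\varphi(t,h)$, where the maximum is over these sets.*

*Proof.* Let $f$ be the first job in their union. The sets are disjoint, so $r\le\sum_{j=f}^t\delta(j,h)=\varphi(f-1,h)-\varphi(t,h)$. ∎

**States.** A *state* is a triple $(t,b,c)$, with $0\le t\le n$, a scale $b$, and $0\le c\le M$, such that

$$L_i(t)\ge2^b\qquad\text{for all } i\le c.$$

Its *potential* is $\varphi(t,b)$. Since loads are integers, $(n,0,M)$ is a state. By (2) and integrality,

$$(j-1,\ \sigma_j,\ \tau(j)-1)\ \text{ is a state for every job } j. \tag{5}$$

**Claim 2.** *For every state $(t,b,c)$ with $c\ge1$, at least one of the following holds.*

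*(a) Machine $c$ contains a $b$-crossing that consists of jobs $j\le t$.*

*(b) There is a state $(t',b',c-1)$ with $t'<t$, $b'>b$ and $\varphi(t',b')\ge\varphi(t,b)+\frac12$.*

*Proof.* Consider the jobs $j\le t$ on FF machine $c$ that complete after time $2^{b-1}$. Their total processing time is at least $2^{b-1}$. Let $X$ contain those with slack less than $2^{b+1}$, and let $Y$ contain the others. One of these sets has total processing time at least $2^{b-2}$.

***Case (I):*** *This holds for $X$.* We show that $X$ is a $b$-crossing. Clearly $\sigma(X)\le b$. Let $\sigma(X)\le h\le b$.

If $h\ge b-2$, then (4) applies at scale $h$ to every job of $X$. Their total processing time is at least $2^{h-2}$, so $X$ covers $h$.

If $h\le b-3$, then the first job $f$ of $X$ has $\lambda_f<2^{h+1}\le2^{b-2}$. In the FF schedule it starts by time $\lambda_f$ and completes after $2^{b-1}$. Thus $p_f>2^{b-2}$, and (4) gives $\delta(f,h)\ge1$. This proves (a).

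***Case (II):*** *This holds for $Y$.* For every $j\in Y$, the triple $(j-1,\sigma_j,c-1)$ is a state by (5), and $\sigma_j\ge b+1$. No summand of $\varphi$ decreases when we move to this state.

Suppose that some $j\in Y$ satisfies $L^*_{\tau^*(j)}(t)\ge2^{b+4}$. For this $j$, the summand of machine $\tau^*(j)$ rises from $0$ to at least $64-\lambda_j/2^{\sigma_j-2}\ge56$, by (1).

Otherwise, take any $j\in Y$. Every optimal machine $i$ that holds a job of $Y$ has $L_i^*(t)<2^{b+4}$, so its summand rises by at least

$$\frac{L_i^*(t)}{2^{b-2}}-\frac{L_i^*(t)}{2^{b-1}}=\frac{L_i^*(t)}{2^{b-1}}.$$

These loads sum to at least $2^{b-2}$, so the potential rises by at least $\frac12$. This proves (b). ∎

**The walk.** During the walk, some FF machines become *marked*. Initially none is marked.

A *shortcut* at a state $(t,b,c)$ consists of a scale $h$, an integer $k\ge0$ called its *type*, a family $\mathcal X$ of $h$-crossings, and a *leader* $Z\in\mathcal X$. Let $c'$ be the machine of $Z$, and call $c-c'+1$ the *length* of the shortcut. We require the following.

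- **(S1)** The crossings lie on distinct unmarked machines and consist of jobs $j\le t$.
- **(S2)** $\sigma(Z)\ge b$, and $\sigma(Z)\ge\sigma(X)$ for all $X\in\mathcal X$.
- **(S3)** $2^k\le R(X,h)-\varphi(t,b)<2^{k+2}$ for all $X\in\mathcal X$.
- **(S4)** The length is at least 1 and at most $D|\mathcal X|$.

The walk starts at $(n,0,M)$ and stops when $c=0$. At a state $(t,b,c)$ it takes the first of the following steps that is available.

1. **Shortcut.** Choose a shortcut of maximum length. Mark the machines of its crossings and move to $(f(Z)-1,\sigma(Z),c'-1)$, which is a state by (5).
2. **Pass.** If Claim 2(a) holds, record its crossing as $X_c$ and move to $(t,b,c-1)$.
3. **Climb.** Move to the state given by Claim 2(b).

A step that lowers the third coordinate from $c$ to $c''$ *removes* the machines $c''+1,\dots,c$. Passes and climbs have length one. Each machine is removed exactly once.

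Along the walk, $t$ never increases and $b$ never decreases, so the potential never decreases. In particular,

$$\text{there are at most } 2\Phi \text{ climbs.} \tag{6}$$

Let $N$ be the number of machines that are marked at the end. By (S1) and (S4),

$$\text{the shortcuts taken have total length at most } DN. \tag{7}$$

**Claim 3.** $N\le9K\Phi$.

*Proof.* Fix a type $k$ and a non-negative multiple $z$ of $2^k$. Consider the shortcuts of type $k$ taken from states with potential in $[z,z+2^k)$, and suppose that there are $r\ge1$ of them. Number them in the order of the walk. Let the $s$-th have scale $h_s$, family $\mathcal X_s$ and leader $Z_s$, and let it start at $(t_s,b_s,c_s)$.

Since $h_r\ge\sigma(Z_r)\ge b_r$, Claim 1 at scale $h_r$ and (S3) give $|\mathcal X_r|\le4\cdot2^k$.

Now let $s<r$. We have $t_r\le f(Z_s)-1$ and $b_r\ge\sigma(Z_s)$. If $b_r\ge h_s$, then

$$\varphi(t_r,b_r)\ \ge\ R(Z_s,h_s)\ \ge\ \varphi(t_s,b_s)+2^k\ \ge\ z+2^k,$$

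which is a contradiction. Hence every $X\in\mathcal X_s$ satisfies $\sigma(X)\le b_r<h_s$. So $X$ covers $b_r$, and

$$R(X,b_r)\le R(X,h_s)<z+5\cdot2^k.$$

Because of the marking, all crossings in $\mathcal X_1,\dots,\mathcal X_{r-1}$ lie on distinct machines. They consist of jobs $j\le t_1$, and $\varphi(t_1,b_r)\ge\varphi(t_1,b_1)\ge z$. By Claim 1 at scale $b_r$, there are at most $5\cdot2^k$ of them.

Thus the pair $(k,z)$ accounts for at most $9\cdot2^k$ marks. By (S3), a pair that occurs satisfies $z+2^k\le\Phi$. There are therefore at most $K$ types, and at most $\Phi/2^k$ values of $z$ for type $k$. ∎

**The passed machines.** It remains to count the machines removed by passes. For any machine $i$, let $t(i)$ and $b(i)$ be the first two coordinates of the state at the start of the step that removes $i$. As $i$ increases, $t(i)$ does not decrease and $b(i)$ does not increase.

For a passed machine $i$, define

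$$a(i)=\max\{x\le M:\ b(x)\ge\sigma(X_i)\},\qquad \ell(i)=a(i)-i+1.$$

Then $\ell(i)\ge1$. Moreover, for $i\le x\le a(i)$,

$$X_i \text{ is a } b(x)\text{-crossing and consists of jobs } j\le t(x). \tag{8}$$

If $a(i)<M$, then $b(a(i)+1)<\sigma(X_i)\le b(a(i))$. So some step ends with third coordinate $a(i)$ and starts at a scale below $\sigma(X_i)$. We call it the *entry step* of $i$.

We set aside three kinds of passed machines.

- Machines that are marked at any point of the walk. There are at most $N$.
- Machines with $a(i)=M$. Their crossings cover the scale $b(M)=0$, so there are at most $\Phi$ by Claim 1.
- Machines whose entry step has length greater than $\ell(i)$. Such a step is a shortcut. If it has length $g$ and ends with third coordinate $a$, then $a-g<i\le a$. By (7), there are at most $DN$ such machines.

All other passed machines are called *regular*.

**Claim 4.** *There are at most $M/2$ regular machines.*

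*Proof.* Let each regular machine $i$ send weight $2/\ell(i)$ to every machine $x$ with $i\le x<i+\ell(i)/2$. All these $x$ are at most $a(i)$, and $i$ sends total weight at least one. It suffices to show that each machine receives weight at most $\frac12$.

Fix $x$ and put $h=b(x)$. For every sender $i$, (8) and Claim 1 give

$$1\le R(X_i,h)-\varphi(t(x),h)\le\Phi.$$

Divide the senders into at most $K$ groups according to the interval $[2^e,2^{e+1})$, with $e\ge0$ an integer, that contains this difference. Consider a non-empty group $G$, and let $i_0\in G$ maximize $\sigma(X_i)$.

Every $i\in G$ has $a(i)\ge a(i_0)$ and $i\le x$. Hence

$$\ell(i)\ \ge\ a(i_0)-x+1\ =\ \ell(i_0)-(x-i_0)\ >\ \ell(i_0)/2.$$

The group therefore sends at most $4|G|/\ell(i_0)$ to $x$.

Let $(t,b,c)$ be the state at which the entry step of $i_0$ starts. This step precedes the removal of $x$, because $x\le a(i_0)$. We check whether the family $\{X_i: i\in G\}$, with scale $h$ and leader $X_{i_0}$, was a shortcut at this state.

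Its members are $h$-crossings by (8). Condition (S1) holds because regular machines are never marked and $t(x)\le t$. Condition (S2) holds by the choice of $i_0$ and the definition of the entry step. For (S3), put

$$w=2^e+\varphi(t(x),h)-\varphi(t,b).$$

The potential never decreases, so $w\ge2^e\ge1$. All the values $R(X_i,h)-\varphi(t,b)$ lie in $[w,2w)$. Thus (S3) holds with $k=\lfloor\log w\rfloor$.

The length of this candidate is $c-i_0+1$, which is the length of the entry step plus $\ell(i_0)$. It is therefore longer than the step that the walk took. The walk takes a longest shortcut whenever one exists, so (S4) must fail. Since $i_0$ is regular, we obtain

$$D|G|\ <\ c-i_0+1\ \le\ 2\ell(i_0).$$

Each group thus sends less than $8/D$ to $x$, and $x$ receives at most $8K/D=\frac12$. ∎

We now add up the machines removed by climbs, the machines removed by shortcuts, the three kinds set aside, and the regular machines. By (6), (7) and Claim 4,

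$$M\ \le\ 2\Phi+DN+(N+\Phi+DN)+\frac M2.$$

With $D=16K$ and Claim 3, this gives

$$M\ \le\ 6\Phi+(64K+2)\cdot9K\Phi\ \le\ 600K^2\Phi.$$

Since $\Phi=64m$ and $K\le\log m+7$, the theorem follows. ∎

**Remark 1.** A large ratio requires large numbers in the input. Let $d_{\max}$ be the largest deadline, and run the walk without shortcuts. It visits at most $\log d_{\max}+1$ scales, and by Claim 1 it passes at most $\Phi$ machines at each of them. With (6), this gives $FF(I)\le64m(\log d_{\max}+3)$.

## 4. Conclusion

We have answered the question on first-fit left open in [1]. For arbitrary orders it is not a 2-approximation, and it has no constant ratio. On instances with optimum $m$, its worst-case ratio is $\Omega(\log^2m/\log\log m)$ and $O(\log^2m)$. In terms of the number of jobs, its worst case is asymptotically worse than that of the set cover algorithm of [1]. These lower bounds concern first-fit only and do not imply hardness of approximation for the problem.

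A factor of $\log\log m$ separates the two bounds, and we have not closed this gap. The factor two holds when the optimum is at most three [1] and fails on an instance that fits on five machines, which leaves the case of four machines undecided. It would also be useful to know the ratio of first-fit when all deadlines are polynomially bounded in $n$, where Remark 1 gives $O(\log n)$.

## References

[1] A. Berger, A. Rouhani, and M. Schröder, "Fixed order scheduling with deadlines," arXiv:2412.10760, 2024.

[2] M. Cieliebak, T. Erlebach, F. Hennecke, B. Weber, and P. Widmayer, "Scheduling with release times and deadlines on a minimum number of machines," in *IFIP TCS 2004*, pp. 209–222, 2004.

[3] G. Yu and G. Zhang, "Scheduling with a minimum number of machines," *Operations Research Letters*, vol. 37, no. 2, pp. 97–101, 2009.

[4] T. Bosman, D. Frascaria, N. Olver, R. Sitters, and L. Stougie, "Fixed-order scheduling on parallel machines," in *IPCO 2019*, pp. 88–100, 2019.

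[5] D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham, "Worst-case performance bounds for simple one-dimensional packing algorithms," *SIAM Journal on Computing*, vol. 3, no. 4, pp. 299–325, 1974.

[6] H. A. Kierstead, "The linearity of first-fit coloring of interval graphs," *SIAM Journal on Discrete Mathematics*, vol. 1, no. 4, pp. 526–530, 1988.

[7] V. Dujmović, G. Joret, and D. R. Wood, "An improved bound for First-Fit on posets without two long incomparable chains," arXiv:1111.2370, 2011.

[8] H. A. Kierstead, "Recursive ordered sets," in *Combinatorics and Ordered Sets*, Contemporary Mathematics, vol. 57, pp. 75–102, 1986.

[9] M. Chrobak and M. Ślusarek, "On some packing problem related to dynamic storage allocation," *RAIRO Theoretical Informatics and Applications*, vol. 22, no. 4, pp. 487–499, 1988.

[10] H. A. Kierstead, D. A. Smith, and W. T. Trotter, "First-fit coloring on interval graphs has performance ratio at least 5," arXiv:1506.00192, 2015.
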